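# ESTIMATING THE LOSS OF AN ARBITRARY FIT TO THE GAUSSIAN ONE-WAY LAYOUT

Claude

*Autonomous unpublished manuscript*

This paper shows that the quadratic loss of any estimator of the $p$ means in the saturated Gaussian one-way layout can be estimated consistently from the data used to compute it. The estimator must be a fixed procedure that can be rerun, its normalized risk must be bounded, and the error variance must be known or consistently estimated. No continuity, stability or covering condition is imposed, and the means are unrestricted. The method reruns the procedure at $K$ points of a short random walk and then retraces the walk with an error-correcting recursion. For known variance and $K\le p^{1/4}$, its error is of order $K^{-1/2}$, and no method that makes $K$ reruns has a better worst-case rate. For known variance, the same construction gives a confidence interval for a contrast selected by any fixed rule that can be rerun. At a fixed confidence level its half-width is of order $p^{3/8}$ standard errors, against $p^{1/2}$ for Scheffé's interval. For some rules, no interval of fixed half-width can improve on $p^{1/3}$. The gap between the exponents $1/3$ and $3/8$ is left open.

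**1. Introduction.** Suppose that $n$ responses are recorded at the $p$ levels of a factor. Under the saturated Gaussian model,

$$(1.1)\qquad y\sim N(\eta,\sigma^2I_n),\qquad \eta\in\mathcal M,$$

where $\mathcal M$ is the $p$-dimensional column space of the incidence matrix. An estimator $\hat\eta$ with values in $\mathcal M$ has normalized loss and risk

$$(1.2)\qquad L=p^{-1}|\hat\eta-\eta|^2,\qquad R=\mathrm EL.$$

Only the dimension of $\mathcal M$ will matter, so the results below hold in every Gaussian linear model.

Beran (2004) built hybrid shrinkage estimators of $\eta$ by minimizing estimated risk over shrinkage vectors, penalty bases and split points. His main theorem shows that the estimated risk of the selected fit approximates its loss as $p\to\infty$. The data thus say how good the fit is, whether or not the conjecture that motivated the fit is true.

That conclusion has two limitations, both noted in his paper. The candidates must be regular enough for Stein's (1981) risk estimator, which excludes hard-thresholding. The candidate class must also be small, which excludes a search over all orderings of a basis. We ask whether these limitations belong to the problem or only to the method. *For which fitting procedures can the data reveal the loss?*

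EXAMPLE 1. An analyst searches a very large collection of bases, hard-thresholds in the one that looks best, and refits after a test on the residuals. The result is a discontinuous function of $y$. Its complexity is unknown, but the program that computes it can be run again.

EXAMPLE 2. Take $n=p$ and round $y$ to a very fine grid, obtaining $[y]$. Let $\hat\eta=y\pm[y]$, with the sign given by the parity of the first rounded coordinate. At $\eta=0$ the loss is near $0$ or near $4\sigma^2$, according to the sign. The residual sum of squares and the divergence do not involve the sign. Fits to perturbed data are nearly independent of it once the perturbation is large relative to the grid. Adding a divergence or a bootstrap covariance penalty to the residual sum of squares therefore cannot track the loss.

Earlier work either restricts the procedure or changes the target. Beran and Dümbgen (1998) controlled estimated risks through covering numbers. Bellec and Zhang (2021) analyzed Stein's estimator as an estimator of loss for weakly differentiable fits. Mikkelsen and Hansen (2018) found the additional degrees of freedom of piecewise Lipschitz fits. Breiman (1992), Ye (1998) and Efron (2004) estimated covariance penalties by perturbing the data, and Tian (2020) analyzed such a method after model search. The coupled bootstrap of Oliveira, Lei and Tibshirani (2024) is the closest precursor of our method. It applies to arbitrary procedures, but it is unbiased for the risk at an inflated noise level. It does not target the loss of the fit actually reported.

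Inference for selected contrasts presents the same alternatives. The simultaneous intervals of Scheffé (1953) and of Berk et al. (2013) permit any selection, at a worst-case width of order $p^{1/2}$ standard errors. Conditional intervals [Lee et al. (2016)] use a description of the selection event and can have infinite expected length [Kivaranovic and Leeb (2021)]. Randomized selection [Tian and Taylor (2018), Rasines and Young (2023)] gives short intervals, but for a contrast selected from altered data. For limits on black-box assessment without a distributional model, see Luo and Barber (2024).

Under (1.1), neither a restriction nor a change of target is needed. Theorem 3.1 estimates the contrast selected by any measurable rule to within order $p^{3/8}$ standard errors, when $\sigma$ is known. Theorem 3.2 estimates the loss of any procedure of bounded risk to within order $p^{-1/8}$, plus the error in estimating $\sigma$. Both require that the procedure be fixed before the data are seen and be available for rerunning. Theorems 3.3 and 3.4 give lower bounds. I know of no earlier method that estimates the loss consistently, or improves on the order of Scheffé's interval, uniformly over all procedures.

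Several ingredients are borrowed. Each step of the walk uses the Gaussian splitting identity that underlies the randomization methods just cited. The recursion is that of Kaczmarz (1937), analyzed by a potential argument from online regression [Cesa-Bianchi, Long and Warmuth (1996)]. Averaging over the length of a run is the online-to-batch device of Helmbold and Warmuth (1995). Averaging over noise levels is used to control posterior covariances in stochastic localization [Eldan (2020), El Alaoui and Montanari (2022)]. What is new here is their combination, which transfers a bound on the total error along the walk to its unperturbed starting point.

Section 2 defines the estimators. Section 3 states the results and Section 4 proves them. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

**2. Retracing estimators.**

2.1. *Canonical representation.* Let the columns of $U$ be an orthonormal basis for $\mathcal M$. Put $z=U'y$, $\xi=U'\eta$ and $\hat\xi=U'\hat\eta$. Then $z\sim N(\xi,\sigma^2I_p)$, independently of the least squares residuals.

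A *selection rule* is a measurable map $u$ from $R^p$ to its unit sphere. We call $u(z)'\xi$ the *selected contrast*, without requiring its coefficients to sum to zero. The naive estimator $u(z)'z$ overshoots it by the *optimism*

$$(2.1)\qquad \Omega=u(z)'(z-\xi),$$

which can be of order $\sigma p^{1/2}$. Rules and estimators may also depend on the residuals and on an independent random seed. These are held fixed during reruns, and the proofs condition on them.

Loss estimation reduces to estimating an optimism. Let $g=z-\hat\xi(z)$ and $u(z)=g/|g|$, using any fixed unit vector when $g=0$. Then

$$(2.2)\qquad pL=|g|^2-2|g|\,\Omega+|z-\xi|^2.$$

The first term is observed, and the last is close to $p\sigma^2$.

2.2. *The walk and its retracing.* Fix an integer $K\ge1$, a step size $\tau>0$ and a threshold $t\ge0$. Draw independent $N(0,I_p)$ vectors $w_1,\dots,w_K$, independently of the data. Set

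$$(2.3)\qquad z_0=z,\qquad z_j=z_{j-1}+\tau w_j,\qquad u_j=u(z_j),\qquad \ell_j=u_j'w_j/\tau .$$

Here $z_j$ denotes a point of the walk, not a coordinate. For $j\ge1$, the number $\ell_j$ is a noisy measurement of $u_j'(z-\xi)/\sigma^2$. No such measurement is available for $u_0$, the direction that we care about.

Let $\psi(x)=\operatorname{sgn}(x)(|x|-t/\tau)_+$. For each $1\le J\le K$, retrace the first $J$ steps:

$$(2.4)\qquad c^J_J=0,\qquad c^J_{j-1}=c^J_j+\psi(\ell_j-u_j'c^J_j)\,u_j,\qquad j=J,\dots,1.$$

Then define

$$(2.5)\qquad D_J=u_0'c^J_0,\qquad D=K^{-1}\sum_{J=1}^KD_J.$$

When $\sigma$ is known, the *retracing estimator* of the selected contrast is

$$(2.6)\qquad T=u(z)'z-\sigma^2D,\qquad\text{computed with }\ \tau^2=\sigma^2/(2Kp^{1/2}).$$

REMARK. For $t=0$ the recursion is linear, and $D$ can be computed in one forward pass. With $r_0=u_0$ and $r_j=r_{j-1}-(r_{j-1}'u_j)u_j$,

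$$(2.7)\qquad D=\sum_{j=1}^K\frac{K+1-j}{K}\,(r_{j-1}'u_j)\,\ell_j .$$

This costs $K$ reruns and $O(Kp)$ further operations. If the rule is stable along the walk, $D$ is close to $\ell_1$, a Monte Carlo estimate of divergence. In Example 2, the factor $u_0'u_1\approx\pm1$ supplies the sign that such an estimate misses.

2.3. *Unknown variance and estimated loss.* Let $\hat\sigma>0$ be any estimator of $\sigma$. It need not be independent of $z$. Let $\hat s$ be the largest integer power of $2$ not exceeding $\hat\sigma/2$. Compute $D$ with $t=0$ and $\tau^2=\hat s^2/(2Kp^{1/2})$. Let $\widehat\Omega$ be $\hat\sigma^2D$ truncated to the interval $[-2\hat\sigma p^{1/2},2\hat\sigma p^{1/2}]$.

For the rule $u=g/|g|$, the *estimated loss* is

$$(2.8)\qquad \widehat L=p^{-1}\big(|g|^2-2|g|\,\widehat\Omega\big)+\hat\sigma^2.$$

**3. Accuracy and its limits.**

3.1. *Retracing works for every procedure.*

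THEOREM 3.1. *Let $\sigma$ be known. The following hold for every selection rule $u$ and every $\xi\in R^p$.*

(a) *If $t=0$, then*

$$(3.1)\qquad \mathrm E\big(T-u(z)'\xi\big)^2\le\sigma^2\big(8p/K+34Kp^{1/2}\big).$$

*The bound is at most $42\sigma^2p/K$ for $K\le p^{1/4}$, and at most $50\sigma^2p^{3/4}$ for $K=\lfloor p^{1/4}\rfloor$.*

(b) *Let $p^{-1}\le\alpha\le1/2$. Put $t^2=2\log(1/\alpha)$, $\Lambda=1+t^2$ and $K=\lceil p^{1/4}(\alpha\Lambda)^{-1/2}\rceil$. Then*

$$(3.2)\qquad P\big(|T-u(z)'\xi|>h_\alpha\big)\le\alpha,\qquad h_\alpha=10\,\sigma p^{3/8}(\Lambda/\alpha)^{1/4}.$$

THEOREM 3.2. *Let $1\le K\le p^{1/4}$, and suppose that $\gamma^2=\mathrm E(\hat\sigma/\sigma-1)^2\le1$. For every selection rule and every $\xi$,*

$$(3.3)\qquad \mathrm E(\widehat\Omega-\Omega)^2\le C\sigma^2p\,(K^{-1}+\gamma^2).$$

*For every measurable estimator $\hat\eta$ with values in $\mathcal M$ and every $\eta\in\mathcal M$,*

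$$(3.4)\qquad \mathrm E|\widehat L-L|\le C\sigma(\sigma+R^{1/2})(K^{-1/2}+\gamma).$$

Note that $\gamma^2\le\mathrm E|\hat\sigma^2/\sigma^2-1|$. Hence the variance condition of Beran (2004), together with $K\to\infty$, makes $\widehat L$ consistent uniformly over all estimators of bounded risk. The number of reruns may grow as slowly as we please. For the least squares variance estimator, $\gamma^2\le2/(n-p)$, and the conclusion is uniform over all of $\mathcal M$.

Some condition on the variance is unavoidable, because the loss of the least squares fit is itself $\sigma^2(1+O_P(p^{-1/2}))$. Nor can loss be replaced by risk in (3.4). Consider the estimator that adds a fixed vector of length $\sigma p^{1/2}$ to $z$ when the first coordinate of $z$ is positive. Its risk varies by a constant multiple of $\sigma^2$ between mean vectors at distance $\sigma$, and the data cannot tell these apart reliably.

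Part (b) of Theorem 3.1 also gives a confidence ball centered at any estimator. By (2.2) and Chebyshev's inequality, with probability at least $1-2\alpha$,

$$(3.5)\qquad \Big|\,|\hat\eta-\eta|^2-\big(|g|^2-2|g|\sigma^2D+p\sigma^2\big)\Big|\le2|g|h_\alpha+\sigma^2(2p/\alpha)^{1/2}.$$

For fixed $\alpha$ and bounded $R/\sigma^2$, the squared radius so obtained differs from the actual squared error by $O_P(\sigma^2p^{7/8})$.

3.2. *Lower bounds.* In this subsection $\sigma$ is known. A *$K$-call method* observes $z$ and $u(z)$, evaluates $u$ at $K$ further points, and reports an estimate. The points may be chosen sequentially and at random. The method has no other information about $u$. A $K$-call method for estimating loss is defined in the same way, with $\hat\xi$ in place of $u$.

THEOREM 3.3. *For all $p,K\ge1$ and every $K$-call method $\widetilde T$, there are a selection rule $u$ and a vector $\xi$ such that*

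$$(3.6)\qquad P\big(|\widetilde T-u(z)'\xi|\ge c\,\sigma(p/K)^{1/2}\big)\ge c.$$

The next bound allows full knowledge of the rule and unlimited computation.

THEOREM 3.4. *For all sufficiently large $p$ and every $0<\alpha\le1/4$, there is a selection rule $u$ such that every estimator $\widetilde T$, randomized or not, satisfies*

$$(3.7)\qquad \sup_\xi P\Big(|\widetilde T-u(z)'\xi|\ge c\,\sigma\min\{(p/\alpha)^{1/3},p^{1/2}\}\Big)>\alpha.$$

COROLLARY 3.5. *Let $p$ be sufficiently large, and consider estimators whose risk is at most $4\sigma^2$ for every $\xi$.*

(a) *For $K\le p^{1/4}$ and every $K$-call method $\widetilde L$, some such estimator and some $\xi$ give $\mathrm E|\widetilde L-L|\ge c\sigma^2K^{-1/2}$.*

(b) *There is one such estimator for which every statistic $\widetilde L$ has $\sup_\xi\mathrm E|\widetilde L-L|\ge c\sigma^2p^{-1/6}$.*

Thus retracing attains the minimax rate among $K$-call methods for every $K\le p^{1/4}$. That rate is $\sigma^2p/K$ in mean square for contrasts and $\sigma^2K^{-1/2}$ in absolute mean for losses.

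The results also locate, up to a logarithm, the confidence level at which Scheffé's order becomes necessary. If $\alpha p^{1/2}/\log p\to\infty$, every rule admits an interval of fixed half-width $o(\sigma p^{1/2})$. If $\alpha p^{1/2}$ stays bounded, some rule admits none.

Randomizing before selection leads to a strictly easier problem. If the analyst reports $u(z_1)$ instead of $u(z)$, then $z-\sigma^2w_1/\tau$ is independent of the selection. With $\tau^2=\sigma^2p^{-1/2}$, this gives an interval of half-width $O(\sigma p^{1/4})$. By Theorem 3.4, that accuracy is unattainable in general for the contrast selected from the original data.

The best exponent for unrestricted methods at a fixed confidence level lies between $1/3$ and $3/8$, and I have not determined it. The constants above are not optimized. In particular, (3.2) improves numerically on Scheffé's interval only for very large $p$.

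**4. Proofs.** By rescaling, we take $\sigma=1$ throughout.

4.1. *Auxiliary results.* Put

$$\kappa=(1+t^2)/\tau^2,\qquad F(x)=(x^2-\kappa)_+ .$$

The function $F$ is convex. The first lemma bounds the total error of one retracing. The walk may start from any noise level.

LEMMA 4.1. *Start the walk (2.3) from $z_0\sim N(\xi,v_0I_p)$, where $v_0>0$. Put $v_j=v_0+j\tau^2$, $S_j=(z_j-\xi)/v_j$ and $e_j=u_j'(S_j-c_j^K)$. Then*

$$(4.1)\qquad \sum_{j=0}^K\mathrm EF(e_j)\le\frac{p+2K}{v_0}+\frac K{\tau^2}\exp(-t^2/2).$$

PROOF. Let $\mathcal G_j$ be the $\sigma$-field generated by $z_j,w_{j+1},\dots,w_K$. Both $u_j$ and $\Delta_j=S_j-c_j^K$ are $\mathcal G_j$-measurable. For $j\ge1$, let $N_j=w_j/\tau-S_j$. This Gaussian vector is uncorrelated with $z_j,w_{j+1},\dots,w_K$, so it is independent of $\mathcal G_j$. Direct calculation gives

$$N_j\sim N(0,s_j^2I_p),\qquad s_j^2=\frac{v_{j-1}}{\tau^2v_j}\le\tau^{-2},\qquad S_{j-1}=S_j-\frac{\tau^2}{v_{j-1}}N_j .$$

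Write $n_j=u_j'N_j$, which is $N(0,s_j^2)$ given $\mathcal G_j$. Since $\ell_j-u_j'c_j^K=e_j+n_j$,

$$(4.2)\qquad \Delta_{j-1}=\Delta_j-\psi(e_j+n_j)u_j-\frac{\tau^2}{v_{j-1}}N_j .$$

We need the usual bounds on the risk of soft-thresholding [cf. Donoho and Johnstone (1994)]. For real $e$, let $\rho_j(e)=\mathrm E(\psi(e+n_j)-e)^2$. This function is even. Its derivative is $2eP(|e+n_j|\le t/\tau)$, and its limit at infinity is $s_j^2+t^2/\tau^2\le\kappa$. Therefore $\rho_j(e)\le\rho_j(0)+\min(e^2,\kappa)$. With $\phi$ the standard normal density,

$$\rho_j(0)\le2\tau^{-2}\int_0^\infty x^2\phi(x+t)\,dx\le\tau^{-2}\exp(-t^2/2).$$

Consequently,

$$(4.3)\qquad e^2-\rho_j(e)\ge F(e)-\tau^{-2}\exp(-t^2/2).$$

Now take the conditional expectation of the squared norm in (4.2). The first two terms together contribute $|\Delta_j|^2-e_j^2+\rho_j(e_j)$. The last term contributes $p(v_{j-1}^{-1}-v_j^{-1})$. The cross product contributes

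$$\frac{2\tau^2}{v_{j-1}}\,\mathrm E[n_j\psi(e_j+n_j)\mid\mathcal G_j]\le\frac{2\tau^2s_j^2}{v_{j-1}}=\frac2{v_j},$$

by Gaussian integration by parts and $0\le\psi'\le1$. With (4.3), this yields

$$\mathrm EF(e_j)\le\mathrm E|\Delta_j|^2-\mathrm E|\Delta_{j-1}|^2+p\Big(\frac1{v_{j-1}}-\frac1{v_j}\Big)+\frac2{v_0}+\frac{\exp(-t^2/2)}{\tau^2}.$$

Sum over $1\le j\le K$. Because $\mathrm E|\Delta_K|^2=p/v_K$ and $F(e_0)\le|\Delta_0|^2$, inequality (4.1) follows. $\square$

The second lemma moves this bound to the starting point. It uses two auxiliary walks, one with variances just above $1$ and one with variances just below.

LEMMA 4.2. *Let $z\sim N(\xi,I_p)$ and $K\tau^2\le1/(2p^{1/2})$. There is a random variable $\bar e$ such that*

$$(4.4)\qquad |\Omega-D-\bar e|\le p^{-1/2}|z-\xi|,\qquad \mathrm EF(\bar e)\le\frac{4p}K+8+\frac3{\tau^2}\exp(-t^2/2).$$

PROOF. Let $\mathrm E_v$ denote expectation when $z\sim N(\xi,vI_p)$. The rule and the step size do not change with $v$.

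In Lemma 4.1, the point $z_{K-J}$ is $N(\xi,v_{K-J}I_p)$ and is independent of the last $J$ increments. The vector $c^K_{K-J}$ is obtained by retracing just those $J$ steps. Hence $e_{K-J}$ has the distribution that $\Omega/v-D_J$ has under $\mathrm E_v$, where $v=v_{K-J}$.

Apply Lemma 4.1 twice, with $v_0=1$ and with $v_0=1-K\tau^2\ge1/2$. Write

$$v_J^+=1+(K-J)\tau^2,\qquad v_J^-=1-J\tau^2 .$$

Adding the two bounds gives

$$(4.5)\qquad \sum_{J=1}^K\sum_\pm\mathrm E_{v_J^\pm}F(\Omega/v_J^\pm-D_J)\le3(p+2K)+\frac{2K}{\tau^2}\exp(-t^2/2).$$

Each $v=v_J^\pm$ satisfies $|v-1|/\min(v,1)\le p^{-1/2}$. Let $\phi_v$ be the $N(0,vI_p)$ density. Suppose that either $v\ge1$ and $|x|^2\ge p$, or $v\le1$ and $|x|^2\le p$. Then

$$(4.6)\qquad \log\frac{\phi_1(x)}{\phi_v(x)}=\frac p2\log v-\frac{|x|^2}2\Big(1-\frac1v\Big)\le\frac p2\int_1^v\frac{s-1}{s^2}\,ds\le\frac14 .$$

Let $V_J=v_J^+$ if $|z-\xi|^2\ge p$, and let $V_J=v_J^-$ otherwise. Define

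$$\bar e=K^{-1}\sum_{J=1}^K(\Omega/V_J-D_J).$$

The first assertion of (4.4) holds because $|V_J^{-1}-1|\le p^{-1/2}$ and $|\Omega|\le|z-\xi|$. By convexity of $F$ and (4.6), $\mathrm E_1F(\bar e)$ is at most $\exp(1/4)/K$ times the left side of (4.5). Since $\exp(1/4)<4/3$, the second assertion follows. $\square$

4.2. *Proof of Theorem* 3.1. Here $T-u(z)'\xi=\Omega-D$ and $\tau^{-2}=2Kp^{1/2}$.

(a) For $t=0$ we have $\bar e^2\le F(\bar e)+\tau^{-2}$. Therefore, for any step size allowed in Lemma 4.2,

$$(4.7)\qquad \mathrm E(\Omega-D)^2\le2+2\mathrm E\bar e^2\le8p/K+18+8\tau^{-2}.$$

Substituting the value of $\tau$ gives (3.1). The two special cases follow from $Kp^{1/2}\le p/K$ and from $\lfloor p^{1/4}\rfloor\ge p^{1/4}/2$.

(b) For $\alpha\le1/2$, we have $\Lambda>2.38$ and $\alpha\Lambda<1.2$. Thus $K$ lies between $p^{1/4}(\alpha\Lambda)^{-1/2}$ and twice that number. So $\kappa=2\Lambda Kp^{1/2}$ satisfies

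$$2p^{3/4}(\Lambda/\alpha)^{1/2}\le\kappa\le4p^{3/4}(\Lambda/\alpha)^{1/2}.$$

The three terms in the second bound of (4.4) are at most $2\alpha\kappa$, $2.6\alpha\kappa$ and $1.3\alpha\kappa$, respectively. The middle estimate uses $\alpha\ge p^{-1}$. Hence $\mathrm EF(\bar e)\le6\alpha\kappa$, and Markov's inequality gives $P(\bar e^2>13\kappa)\le\alpha/2$.

By Gaussian concentration, with probability at least $1-\alpha/2$,

$$p^{-1/2}|z-\xi|\le1+(2\log(2/\alpha))^{1/2}\le1.75\Lambda^{1/2}\le1.25\kappa^{1/2}.$$

Therefore $|\Omega-D|\le5\kappa^{1/2}\le h_\alpha$ with probability at least $1-\alpha$. $\square$

4.3. *Proof of Theorem* 3.2. Put $\varepsilon=(|z-\xi|-p^{1/2})_+$. The Gaussian Poincaré inequality gives $\mathrm E\varepsilon^2\le1$.

On the event $1/2\le\hat\sigma\le2$, the variable $\hat s$ takes one of three nonrandom values in $(1/8,1]$. For each such value $s$, let $D^{(s)}$ be the statistic (2.5) computed with $\tau^2=s^2/(2Kp^{1/2})$. By (4.7) and $K\le p^{1/4}$, we have $\mathrm E(D^{(s)}-\Omega)^2\le Cp/K$.

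Write $\widehat\Omega=\hat\sigma^2\bar D$, where $\bar D$ is $D$ truncated at $\pm2p^{1/2}/\hat\sigma$. On the event above, the truncation level lies between $p^{1/2}$ and $4p^{1/2}$. There $|\bar D-\Omega|\le|D-\Omega|+\varepsilon$ and $|\hat\sigma^2-1|\,|\bar D|\le12p^{1/2}|\hat\sigma-1|$.

Off that event, $|\hat\sigma-1|\ge1/2$, and so

$$|\widehat\Omega-\Omega|\le(2\hat\sigma+1)p^{1/2}+\varepsilon\le8p^{1/2}|\hat\sigma-1|+\varepsilon .$$

In both cases,

$$|\widehat\Omega-\Omega|\le12p^{1/2}|\hat\sigma-1|+\varepsilon+\sum_s|D^{(s)}-\Omega|,$$

which proves (3.3).

By (2.2) and (2.8),

$$|\widehat L-L|\le2p^{-1}|g|\,|\widehat\Omega-\Omega|+\big|p^{-1}|z-\xi|^2-1\big|+|\hat\sigma^2-1| .$$

Minkowski's inequality gives $(\mathrm E|g|^2)^{1/2}\le p^{1/2}(1+R^{1/2})$. The last two terms have expectations at most $(2/p)^{1/2}$ and $2\gamma+\gamma^2$. Cauchy–Schwarz and (3.3) now yield (3.4). $\square$

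4.4. *Proof of Theorem* 3.3. We draw the pair $(\xi,u)$ at random and bound the average error probability from below.

*The random rule.* Let $k=2K$. Let $[x]$ denote $x$ rounded down to the lattice $hZ^p$, where $h>0$ will be small. Take independent $N(0,I_p)$ vectors $\xi,x_2,\dots,x_k$. Attach to each lattice point $a$ an independent vector $\beta(a)\sim N(0,I_k)$. Define $u=\tilde u/|\tilde u|$, where

$$\tilde u(x)=2^{1/2}\beta_1([x])\,(\xi-[x]/2)+\sum_{i=2}^k\beta_i([x])\,x_i .$$

Almost surely, $u$ is a selection rule that is constant on lattice cells.

Put $x_1=2^{1/2}(\xi-[z]/2)$, and let $G$ be the matrix with columns $x_1,\dots,x_k$. Then

$$(4.8)\qquad \tilde u(x)=G\beta([x])+2^{-1/2}\beta_1([x])\,([z]-[x]),$$

$$(4.9)\qquad u(z)'\xi=u(z)'[z]/2+2^{-1/2}u(z)'x_1 .$$

Given $z$, the vector $x_1$ is $N(2^{-1/2}(z-[z]),I_p)$. Replacing this conditional law by $N(0,I_p)$ changes every probability by at most $hp^{1/2}$. We make the replacement, so that $G$ is a standard Gaussian matrix independent of $z$.

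We may assume that the $K$ calls fall in distinct cells, none containing $z$. Let $\beta^0=\beta([z])$, and let $\beta^1,\dots,\beta^K$ be the vectors attached to the successive cells called. Each call uncovers a fresh vector. Hence $\beta^0,\dots,\beta^K$ are independent $N(0,I_k)$ vectors, independent of $z$, $G$ and the method's own randomness. By (4.8) and induction on the calls, $\widetilde T$ is a function of that randomness and of

$$(4.10)\qquad z,\qquad G\beta^0,\qquad (G\beta^j,\beta_1^j),\quad1\le j\le K.$$

*A reflection.* Let $\Pi$ project $R^k$ onto the orthogonal complement of $\beta^1,\dots,\beta^K$. Let $b$ be the first column of $\Pi$, and put $Q=I_k-2\Pi$. The map $(G,\beta^0)\mapsto(GQ,Q\beta^0)$ preserves the joint distribution. It leaves (4.10), $u(z)$ and $|u(z)'Gb|$ unchanged, but it changes (4.9) by $2^{1/2}|u(z)'Gb|$ in absolute value. Therefore, for $s>0$,

$$(4.11)\qquad P\big(|\widetilde T-u(z)'\xi|\ge2^{-1/2}s\big)\ge\tfrac12P\big(|u(z)'Gb|\ge s\big).$$

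Let $\omega=\beta^0/|\beta^0|$, so that $u(z)=G\omega/|G\omega|$. Then

$$u(z)'Gb=(\omega'b)\,|G\omega|+u(z)'G\big(b-(\omega'b)\omega\big).$$

Given the $\beta^j$ and $G\omega$, the second term is symmetric about zero.

The variables $|G\omega|^2$, $|b|^2$ and $(\omega'b)^2/|b|^2$ are independent. Their laws are $\chi^2_p$, Beta$(K/2,K/2)$ and that of a squared coordinate of a uniform unit vector in $R^k$. They exceed $p/4$, $1/2$ and $1/(4k)$ with probabilities at least $3/16$, $1/2$ and $3/16$, respectively. The first and third bounds come from the Paley–Zygmund inequality.

For $s=(p/K)^{1/2}/8$, the right side of (4.11) is thus at least $(3/16)^2/8$. Take $hp^{1/2}$ to be half this number. Some realization of $(\xi,u)$ then satisfies (3.6). $\square$

4.5. *Proof of Theorem* 3.4. The construction uses a Gaussian random code whose rate equals the channel capacity. In dimension $m$, its log-likelihood fluctuates on the scale $m^{1/2}$, as is familiar from finite-blocklength coding theory [cf. Polyanskiy, Poor and Verdú (2010)].

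Given nonzero vectors $a_1,\dots,a_M\in R^m$, choose one uniformly and observe it in $N(0,I_m)$ noise. Let $q_i(x)$ be the posterior probability of $a_i$ given the observation $x$. Call $x$ *ambiguous* if, for some $i$,

$$(4.12)\qquad \tfrac13\le q_i(x)\le\tfrac23\qquad\text{and}\qquad \max_{k\ne i}a_i'a_k/|a_i|\le|a_i|-m^{1/2}/20 .$$

LEMMA 4.3. *There is $c_1>0$ such that, for all large $m$, some choice of $M$ and $a_1,\dots,a_M$ makes the observation ambiguous with probability at least $c_1m^{-1/2}$.*

PROOF. Let $M=\lceil2^{m/2}\rceil+1$ and draw the $a_i$ independently from $N(0,I_m)$. It suffices to bound the probability averaged over this draw. By symmetry, we may suppose that $x$ is an observation of $a_1$. Put

$$\zeta(a)=|x|^2/4-|x-a|^2/2,\qquad H=\log\sum_{k\ge2}\exp\zeta(a_k).$$

The first condition in (4.12) holds for $i=1$ exactly when $|\zeta(a_1)-H|\le\log2$.

Given $x$, the vector $a_1$ is $N(x/2,I_m/2)$ and is independent of $H$. Its conditional density with respect to $N(0,I_m)$ is $2^{m/2}\exp\zeta(a)$. Call $x$ *typical* if $\big||x|^2-2m\big|\le8m^{1/2}$. This has probability at least $7/8$.

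We first show that, for large $m$, typical $x$ and $|r|\le2m^{1/2}$,

$$(4.13)\qquad P\big(|\zeta(a_1)-r|\le\log2\mid x\big)\ge c_2m^{-1/2},$$

where $c_2>0$ is absolute. Split $a_1-x/2$ into its components along and orthogonal to $x$. This gives

$$\zeta(a_1)=|x|^2/8-W/4+f(N),\qquad f(s)=8^{-1/2}|x|s-s^2/4,$$

where $N\sim N(0,1)$ and $W\sim\chi^2_{m-1}$ are independent of each other and of $x$. With probability at least $7/8$ we have $|W-m|\le4m^{1/2}$, and then $\big||x|^2/8-W/4\big|\le2m^{1/2}$.

For large $m$, the derivative of $f$ lies between $m^{1/2}/4$ and $m^{1/2}$ on $[-20,20]$, and $f(0)=0$. For such $W$, the event in (4.13) therefore occurs whenever $N$ falls in a certain subinterval of $[-20,20]$ of length at least $m^{-1/2}$. This proves (4.13).

Next we locate $H$. Since $\mathrm E[\exp H\mid x]=(M-1)2^{-m/2}\le2$, we have $P(H>m^{1/2}\mid x)\le2\exp(-m^{1/2})$. For typical $x$, apply (4.13) with $r=-m^{1/2}$ and change measure:

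$$P\big(\zeta(a_2)\ge-2m^{1/2}\mid x\big)\ge2^{-m/2}\cdot\tfrac12\exp(m^{1/2})\cdot c_2m^{-1/2}.$$

The right side multiplied by $M-1$ tends to infinity. The vectors $a_2,\dots,a_M$ are conditionally independent, so $P(H<-2m^{1/2}\mid x)\to0$ uniformly over typical $x$.

We may now apply (4.13) with $r=H$. For large $m$, the first condition in (4.12) holds for $i=1$ with probability at least $c_2m^{-1/2}/2$.

The second condition can fail only if $|a_1|<0.95m^{1/2}$ or $\max_{k\ge2}a_1'a_k/|a_1|>0.9m^{1/2}$. The former event has exponentially small probability. The latter has probability at most $M\exp(-0.405m)$, which is also exponentially small because $\frac12\log2<0.35$. The lemma follows. $\square$

To prove the theorem, take

$$m=\min\big\{p,\ \lfloor(c_1p/(16\alpha))^{2/3}\rfloor\big\}.$$

Lemma 4.3 applies when $p$ is large, uniformly in $\alpha\le1/4$. Form $\lfloor p/m\rfloor\ge p/(2m)$ disjoint blocks of $m$ coordinates. Draw the blocks of $\xi$ independently and uniformly from the vectors supplied by the lemma, and set any remaining coordinates to zero. Some block of $z$ is then ambiguous with probability at least

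$$1-\exp\big(-c_1p/(2m^{3/2})\big)\ge1-\exp(-8\alpha).$$

On this event, take the first ambiguous block and the first index $i$ satisfying (4.12) there. Let $u(z)$ equal $a_i/|a_i|$ on that block and zero elsewhere. Off the event, let $u(z)$ be a fixed unit vector.

On the event, the selected contrast equals $|a_i|$ with posterior probability at least $1/3$. It is at most $|a_i|-m^{1/2}/20$ with posterior probability at least $1/3$. Every estimator therefore errs by at least $m^{1/2}/40$ with average probability at least $(1-\exp(-8\alpha))/3$. By concavity, this exceeds $\alpha$ for $0<\alpha\le1/4$. Since $m^{1/2}\ge c\min\{(p/\alpha)^{1/3},p^{1/2}\}$, (3.7) follows. $\square$

4.6. *Proof of Corollary* 3.5. Given a rule $u$, let $\hat\xi(z)=z-p^{1/2}u(z)$. Its risk is at most $4$ by Minkowski's inequality, and a call to $\hat\xi$ is equivalent to a call to $u$. From any loss estimator $\widetilde L$, form

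$$\widetilde T=u(z)'z-p^{1/2}(2-\widetilde L)/2 .$$

By (2.2),

$$\widetilde T-u(z)'\xi=\tfrac12p^{1/2}\big(\widetilde L-L+p^{-1}|z-\xi|^2-1\big).$$

Hence

$$\mathrm E|\widetilde L-L|\ge2p^{-1/2}\,\mathrm E|\widetilde T-u(z)'\xi|-(2/p)^{1/2}.$$

Part (a) follows from Theorem 3.3. Part (b) follows from Theorem 3.4 with $\alpha=1/4$. $\square$
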